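# An Inverse-Square Law for Feature Selection by Heuristic Search on Random Low-Rank-Plus-Noise Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted A\* selects $k$ of the $n$ columns of a matrix $X$ with an error that can be lowered by searching longer. We determine, asymptotically, how fast it can be lowered on randomly oriented matrices made of a strong rank-$k$ signal and diffuse noise, with $k^{3.1}\le n\le\exp(k^{1/20})$. Consider best-first search with any heuristic computed from the selected columns and $XX^T$. We prove that after $T\ge\exp(\ln^{13}n)$ expansions its error is, with high probability, at least $(\frac{3\sqrt3}{8}-o(1))\,k/\sqrt{\ln T}$ times the best rank-$k$ error. A simple Weighted A\* rule attains this bound, constant included, from quasi-polynomial budgets up to exhaustive search. The best such search therefore takes $\binom nk^{1/\alpha^2+o(1)}$ expansions to come within a fixed factor $\alpha$ of the optimal selection. When the signal eigenvalues are equal, two of the algorithms of Arai, Maung, Xu, and Schweitzer achieve this optimal trade-off. A weight that guarantees them a factor $1+\beta$, for fixed $\beta\ge1$, actually gives the factor $\beta^{1/3}$.

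## 1 Introduction

Unsupervised feature selection looks for a few features from which all the others can be reconstructed. Let $X$ be an $m\times n$ matrix whose columns are the features, and let $X_S$ consist of the columns indexed by $S$. The *Column Subset Selection Problem* (CSSP) is to minimize

$$\mathrm{Err}(S)=\min_A\|X-X_SA\|_F^2 \tag{1}$$

over sets of size $k$. We write $g_*$ for the minimum, and $\mathrm{Err}_k^*$ for the error of the best rank-$k$ approximation of $X$.

The problem is NP-hard (Shitov 2021). Arai, Maung, and Schweitzer (2015) solve it exactly with A\*. Arai et al. (2016) add a term $\epsilon v$ to the A\* heuristic and prove that the resulting error is at most $g_*+\epsilon\max v$. In their experiments this is far faster than A\* and more accurate than the standard approximation algorithms.

Their work leaves three questions. How much search does a given accuracy cost? How does the true error compare with the guarantee? And which function $v$ is best, a point on which they note that their theorem is silent?

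We answer these questions asymptotically for the random signal-plus-noise model of Section 3. The answers involve one function:

$$\rho(H)=\frac{3\sqrt3}{8}\cdot\frac{k}{\sqrt H}. \tag{2}$$

With $e^H$ expansions, $H\ge\ln^{13}n$, no heuristic computed from $X_S$ and $XX^T$ reaches an error below $(1-o(1))\rho(H)\mathrm{Err}_k^*$. This needs no complexity assumption, and the heuristic may take unlimited time. Weighted A\* attains the bound when $v$ is the number of columns still to be selected. If the signal eigenvalues are equal, so do the algorithms CSSP-WA\*-h and CSSP-WA\*-g of Arai et al. (2016).

In this model a fixed subset has error ratio at most $\rho(H)$ with probability about $e^{-H}$. But a search is adaptive, and it might collect a small advantage at each of its $k$ levels. The main step of the lower bound rules this out. We find a potential that keeps growing along every explored path, until too few columns remain for their choice to matter.

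Section 2 reviews earlier work. Section 3 states the two main theorems and develops the tools, and Sections 4 and 5 prove the theorems. Section 6 derives the consequences for the published algorithms.

## 2 The current state-of-the-art

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X^TX$, so that $\mathrm{Err}_k^*=\sum_{i>k}\lambda_i$. Then $\mathrm{Err}_k^*\le g_*\le(k+1)\mathrm{Err}_k^*$, and the factor $k+1$ is best possible in the worst case (Deshpande et al. 2006).

### 2.1 Algebraic and randomized algorithms

Pivoted QR (QRP) adds columns greedily, and the GKS algorithm applies it to the leading right singular vectors (Golub and Van Loan 1996). The algorithm of Gu and Eisenstat (1996) also exchanges columns.

The factor $k+1$ is achieved in polynomial time by volume sampling (Deshpande and Rademacher 2010) and by a greedy method of Osinsky (2023). See Kozyrev and Osinsky (2026) for recent algorithms of this kind. Dereziński, Khanna, and Mahoney (2020) obtain smaller factors when the spectrum decays gradually, but not at a sharp drop after $\lambda_k$, which is the case studied here. Boutsidis, Drineas, and Magdon-Ismail (2014) ask for guarantees relative to the optimal columns.

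### 2.2 Heuristic search

The nodes of the search graph are the sets $S$ of at most $k$ columns. A child of $S$ has one more column. The *level* of $S$ is $r(S)=k-|S|$, and the *leaves* are the nodes of level 0.

The search keeps a fringe, which initially holds the empty set. It repeatedly selects and removes the fringe node with the smallest key $f'(S)$, breaking ties by a fixed order on subsets. If that node is a leaf it is returned, and its error is denoted by $g_{**}$. Otherwise the node is *expanded*: those of its children not generated before are added to the fringe.

The heuristics of Arai, Maung, and Schweitzer (2015) are

$$g(S)=\mathrm{Err}(S),\qquad f(S)=\min_{A,\ \operatorname{rank}R\le r(S)}\|X-X_SA-R\|_F^2,\qquad h=g-f .$$

Thus $h(S)$ is the sum of the $r(S)$ largest squared singular values of the residual $X-X_SX_S^+X$. The function $f$ never decreases along a path. It equals $\mathrm{Err}_k^*$ at the root and $\mathrm{Err}$ at the leaves.

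The key $f'=f$ gives the exact algorithm CSSP-A\*. The algorithms CSSP-WA\*-g, -h, and -b use $f'=f+\epsilon v$, where $v$ is $g$, $h$, or a third function $b$ of the residual spectrum (Arai et al. 2016). He et al. (2019) extend the method to mixtures of selected and extracted features. These papers prove bounds on the error and measure the running time experimentally.

We call a key, and the search that uses it, **local** if the key is a measurable function of $S$, $X_S$, $XX^T$, and an independent random seed. All four algorithms above are local. So are QRP, GKS, greedy selection, and sequential volume sampling, whose keys always prefer the larger set. Some restriction on the key is needed for a lower bound, since a key with access to all of $X$ could simply mark the optimal path.

### 2.3 Random search problems and random matrices

Classical probabilistic analyses of search use trees with independent edge costs or independent heuristic errors (Karp and Pearl 1983; Pearl 1984; Pemantle 2009). Here exponentially many nodes share the same $n$ columns, so those models do not apply.

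Our constant comes from the trace of an inverse Wishart matrix, studied by Chen and Its (2010), Texier and Majumdar (2013), and Chen and Chen (2015). The last paper gives the complex analogue of the leading term in Lemma 3, in a double scaling limit. We need a uniform estimate for real matrices and prove it directly. The opposite extremal problem, the worst conditioned square submatrix of a Gaussian matrix, is treated by Shmalo (2026).

## 3 The trade-off between effort and error

Let $X=X_0O$, where $X_0$ is fixed and $O$ is a uniformly distributed $n\times n$ orthogonal matrix. This fixes $XX^T$ and randomizes the rest. A matrix with independent, identically distributed centered Gaussian columns has this form conditionally on $XX^T$.

Put $L=\ln n$ and $H_\ell=\ln\binom n\ell$. Limits are taken as $k\to\infty$, and "whp" means with probability tending to 1. For a budget of $e^H$ expansions we assume

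$$k^{3.1}\le n\le\exp(k^{1/20}),\qquad \mathrm{Err}_k^*\ge kL^2\lambda_{k+1}>0,\qquad \rho(H)\,\mathrm{Err}_k^*=o(\lambda_k). \tag{3}$$

The second condition says that the noise is spread over many directions. The third says that the target error is small compared with the weakest signal direction. It holds for all budgets considered below if $\lambda_k\ge k\,\mathrm{Err}_k^*$. Note that $H_\ell=(1+o(1))\,\ell\ln(n/\ell)=\Theta(\ell L)$ for $\ell\le k$.

**Theorem 1:** Let $L^{13}\le H\le 2kL$ and assume (3). For every local search, whp every leaf generated in the first $e^H$ expansions has error at least $(1-o(1))\,\rho(H)\,\mathrm{Err}_k^*$.

**Theorem 2:** Let $\ell$ be an integer with $L^{13}\le\ell\le k$, put $H=H_\ell$, and assume (3). Let $v$ be a local function that vanishes at the leaves and decreases along each edge by an amount in $[1,1+k^{-2}]$. An example is $v(S)=k-|S|$. Run the search with

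$$f'=f+\epsilon v,\qquad \epsilon=(1+o(1))\,\rho(H)\,\mathrm{Err}_k^*/\ell ,$$

where $\epsilon$ does not depend on $O$. Then whp it makes $e^{(1+o(1))H}$ expansions, and

$$g_{**}=(1+o(1))\,\rho(H)\,\mathrm{Err}_k^* .$$

In the proofs we fix the seed, scale $X$ so that $\mathrm{Err}_k^*=1$, and put $\delta=L^{-2}$. By the singular value decomposition we may take $X=\Sigma O$ with $\Sigma=\mathrm{diag}(\sqrt{\lambda_i})$. A local key is then a function of $S$ and $O_S$.

Let $V$ be the first $k$ rows of $O$ and $V'$ the remaining rows. Let $\Sigma_1,\Sigma_2$ be the corresponding blocks of $\Sigma$. Define

$$y(A)=\operatorname{tr}(A^TA)^{-1},\qquad Y(S)=y(\sqrt n\,V_S),$$

with $y=0$ for a matrix without columns.

### 3.1 Facts about Gaussian matrices

A *Gaussian matrix* has independent $N(0,1)$ entries. The following is the standard consequence of Bernstein's inequality and a net argument (Vershynin 2018, Chapters 2 and 4). Here $K$ is an absolute constant.

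**Fact G.** Let $M\succeq0$ satisfy $\operatorname{tr}M\ge d\|M\|$, and let $G$ be Gaussian with $j$ columns. If $0<\zeta<1$ and $\zeta^2d\ge Kj$, then all eigenvalues of $G^TMG$ lie in $(1\pm\zeta)\operatorname{tr}M$, except with probability $2e^{-\zeta^2d/K}$.

Write $A\approx A'$ if corresponding singular values agree within a factor $1+O(\delta)$. We can realize $V$ as $(GG^T)^{-1/2}G$ for a $k\times n$ Gaussian $G$. Fact G then gives, whp,

$$\sqrt n\,V_S\approx G_S\quad\text{for all }S. \tag{4}$$

Next, let $A$ be a fixed $k\times j$ matrix of rank $j$, and let $D=(A^TA)^{-1}$ have eigenvalues $d_a$. Let $G$ be a $k\times w$ Gaussian matrix with $j+w\le k$. Its component orthogonal to the range of $A$ is a $(k-j)\times w$ Gaussian matrix $B$. The inverse Gram matrix of $[A,G]$ is

$$\begin{pmatrix}D&0\\0&0\end{pmatrix}+\begin{pmatrix}A^+G\\-I\end{pmatrix}(B^TB)^{-1}\begin{pmatrix}A^+G\\-I\end{pmatrix}^{T}. \tag{5}$$

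If $\mu_b$ are the eigenvalues of $B^TB$, taking traces gives

$$y([A,G])=y(A)+\sum_b\frac{1+\sum_a d_a\,g_{ab}^2}{\mu_b}, \tag{6}$$

where the $g_{ab}$ are independent $N(0,1)$ variables, independent of $B$. In particular,

$$\mathbb E\big[\,1+y([A,G])\mid B\,\big]=(1+y(A))(1+y(B)). \tag{7}$$

### 3.2 Estimating the heuristic

We start with an inequality of a familiar type (Boutsidis, Drineas, and Magdon-Ismail 2014; Osinsky 2023). It holds for any matrix $X$ whose leading $k$ right singular vectors are the rows of $V$. Put $N=X-XV^TV$, and suppose $V_S$ has full column rank. Then

$$X-X_SV_S^+V=XV^T(I-V_SV_S^+)V+(N-N_SV_S^+V).$$

The first term on the right has rank at most $r(S)$, and $NV^T=0$. Hence

$$f(S)\le\|N\|_F^2+\|N_SV_S^+\|_F^2 . \tag{8}$$

**Lemma 1:** Under the first two conditions in (3), whp all nodes satisfy

$$(1-o(1))\,\frac{1+Y(S)}{1+Y(S)/\lambda_k}\ \le\ f(S)\ \le\ (1+o(1))\,(1+Y(S)).$$

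**Proof:** For $|S|=k$, the matrix $O_S$ is distributed as $G(G^TG)^{-1/2}$, with $G$ Gaussian of size $n\times k$. Apply Fact G with $\zeta=L^{-1/4}$ and $d=kL^2$, to $M=I$ and to $M=0\oplus\Sigma_2^2$. The failure probability is $o(n^{-k})$. So whp, for every node $S$, all squared singular values of $\Sigma_2V'_S$ are $(1+o(1))/n$. The upper bound now follows from (8), since $\|V_S^+\|_F^2=nY(S)$.

For the lower bound, let $\nu=(1-o(1))/n\le1/n$ bound these squared singular values from below. Let $j=|S|$, and let $E=X-X_SA-R$ attain $f(S)$. As $\operatorname{rank}R\le k-j$, there is a $k\times j$ matrix $J$ with orthonormal columns and $RV^TJ=0$. We have

$$f(S)\ge\|EV'^T\|_F^2+\|EV^TJ\|_F^2 .$$

By the Eckart–Young theorem the first term is at least $1-k\lambda_{k+1}=1-o(1)$. With $C=AV^TJ$, the second term is at least

$$\lambda_k\|J-V_SC\|_F^2+\nu\|C\|_F^2\ \ge\ \nu\operatorname{tr}J^T\Big(V_SV_S^T+\frac{\nu}{\lambda_k}I\Big)^{-1}J\ \ge\ \nu\operatorname{tr}\Big(V_S^TV_S+\frac\nu{\lambda_k}I\Big)^{-1}.$$

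The first step minimizes over $C$, and the second bounds the trace by the $j$ smallest eigenvalues. Every eigenvalue of $(nV_S^TV_S)^{-1}$ is at most $Y(S)$, so the last expression is at least $n\nu\,Y(S)/(1+Y(S)/\lambda_k)$. ∎

The next lemma is the greedy step of Osinsky (2023), stated in terms of $f$.

**Lemma 2:** Every node $S$ of level $r\ge1$ has a child $S'$ with $f(S')\le(1+1/r)f(S)$.

**Proof:** Apply (8) to the residual $X-X_SX_S^+X$, with $r$ in place of $k$ and a single column $i$. This gives $f(S\cup\{i\})\le f(S)+\|N_i\|^2/\|V_i\|^2$, where $N,V$ now belong to the residual. Since $\sum_i\|N_i\|^2=f(S)$ and $\sum_i\|V_i\|^2=r$, some $i$ with $V_i\ne0$ has ratio at most $f(S)/r$. The residual has rank at least $r$ and vanishes on $S$, so $i\notin S$. ∎

### 3.3 The source of the constant

For $b\in\{0,1\}$ let $Z_{r,b}(t)=\mathbb E\,e^{-t\,y(G)}$, where $G$ is Gaussian of size $(r+b)\times r$.

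**Lemma 3:** Let $r\ge2$ and $\omega=(rt/2)^{1/3}\ge1$. Then, with an absolute implied constant,

$$-\ln Z_{r,b}(t)=\tfrac94\,\omega^2+O(\omega+t+\ln r).$$

**Proof:** For now let $t>0$ be arbitrary. Expectations in this proof refer to the Gaussian law reweighted by $e^{-ty}/Z_{r,b}(t)$. The ordered eigenvalues of $G^TG$ then have density proportional to

$$\prod_{i<j}(\mu_j-\mu_i)\prod_i\mu_i^{(b-1)/2}e^{-\mu_i/2-t/\mu_i} \tag{9}$$

(Muirhead 1982). This density vanishes on the boundary of its domain. Integration by parts gives

$$\mathbb E\Big[\sum_i\varphi'(\mu_i)+\sum_{i<j}\frac{\varphi(\mu_j)-\varphi(\mu_i)}{\mu_j-\mu_i}+\sum_i\varphi(\mu_i)\Big(\frac{b-1}{2\mu_i}-\frac12+\frac t{\mu_i^2}\Big)\Big]=0$$

for $\varphi(\mu)=\mu/(\mu+z)$ and any $z>0$. Put $u_i=z/(\mu_i+z)$, $\xi=\sum_iu_i$, $x=\mathbb E\xi$, and $w=t/z$. Multiplying by $2z$ and using $rz=2\omega^3/w$, we get

$$2t\,\mathbb Ey=\frac{2\omega^3}{w}+2wx-x^2-\operatorname{Var}\xi-zx-\mathbb E\Big[\sum_iu_i^2+(b-1)\xi\Big]. \tag{10}$$

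The last expectation lies in $[-x,x]$.

For an upper bound choose $w=\omega$. Since $(2w+1)x-x^2\le(w+\frac12)^2$, we obtain $2t\,\mathbb Ey\le3\omega^2+\omega+\frac14$.

For a lower bound choose $z$ so that $x=w$. This is possible because, as $z$ grows, $x$ increases continuously while $w$ decreases from $\infty$ to $0$. Then $zx=t$.

In the variables $\sigma_i=\sqrt{\mu_i}$ the domain is convex, and the negative logarithm of the density has Hessian $\mathcal H\succeq\mathrm{diag}(6t/\sigma_i^4)$. The inequality $\operatorname{Var}\xi\le\mathbb E\,\nabla\xi^T\mathcal H^{-1}\nabla\xi$ of Brascamp and Lieb (1976) gives

$$\operatorname{Var}\xi\le\frac{2z^2}{3t}\,\mathbb E\sum_i\frac{\mu_i^3}{(\mu_i+z)^4}\le\frac{2zx}{3t}=\frac23 .$$

So (10) is at least $2\omega^3/w+w^2-w-t-\frac23$. If $w\le2\omega+1$, use $2\omega^3/w+w^2\ge3\omega^2$. Otherwise use $w^2-w\ge4\omega^2$. In both cases $2t\,\mathbb Ey\ge3\omega^2-2\omega-t-2$.

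We have shown that $-t\frac{d}{dt}\ln Z_{r,b}=\frac32\omega^2+O(\omega+t+1)$. Integrate from $t_0=r^{-10}$, using $dt/t=3\,d\omega/\omega$. Under the Gaussian law $y$ is a sum of $r$ reciprocals of $\chi^2_{b+1}$ variables, so $\Pr(y\le r^{10})\ge\frac12$. Hence $\ln Z_{r,b}(t_0)=O(1)$, and the lemma follows. ∎

## 4 A lower bound for every local heuristic

Put $p=\lceil\sqrt H L^3\rceil$ and $r_0=\lceil pL^2\rceil$. From $L^{13}\le H\le2kL$ and $k\ge L^{20}$ we get

$$p\le\delta r_0,\qquad r_0=o(\delta k),\qquad r_0L=o(H),\qquad L=o(\delta^3p),\qquad H=o(\delta^3p\,r_0). \tag{11}$$

Let $r_i=2^ir_0$ for $0\le i\le i_*$, where $i_*$ is determined by $\delta k/2<r_{i_*}\le\delta k$. Then $i_*\le L$.

Let $e_p(D)$ be the sum of the $p\times p$ principal minors of $D$, which is the $p$th elementary symmetric function of its eigenvalues. Our potential is

$$\Phi(A)=\big(p!\;e_p((A^TA)^{-1})\big)^{1/p},\qquad \Phi(S)=\Phi(\sqrt n\,V_S).$$

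It behaves like $y(A)$, but its growth is averaged over at least $p$ directions. Choosing one column out of $n$ therefore has little effect on it. If $A\approx A'$, then $\Phi$ and $y$ each agree on $A,A'$ within a factor $1+O(\delta)$.

**Proof of Theorem 1:** We use Lemmas 4–7 below. Fix $\gamma\in(0,1/8)$ and let $T=\lfloor e^H\rfloor$. A leaf generated in the first $T$ expansions is the end of a path from the root whose other nodes are all among the first $T$ expanded. Let $S^{(i)}$ be the node of level $r_i$ on this path. Lemma 5 gives $\Phi(S^{(i_*)})\ge(1-O(\delta))k/r_{i_*}$.

For each $i<i_*$, apply Lemma 4 with $w=r_i$ to the exceptional event of Lemma 6. By (11), the probability of that event is at most $(Tn^{r_i})^{-2}$ for large $k$. So whp, for all such paths and all $i$,

$$\Phi(S^{(i)})\ge2(1-O(\delta))\,\Phi(S^{(i+1)}).$$

Since $\delta i_*\to0$, it follows that $\Phi(S^{(0)})\ge(1-o(1))k/r_0$.

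Now apply Lemma 4 with $w=r_0$ to the set of pairs with $\Phi(A)\ge(1-\gamma)k/r_0$ and $y([A,G])\le(1-\gamma)^2\rho(H)$. By Lemma 7 and (11), the failure probability is at most

$$k\,n^{r_0}\,T\,e^{-(1+2\gamma-o(1))H}+e^{-k}=o(1).$$

So whp every leaf $S$ under consideration has $Y(S)\ge(1-o(1))(1-\gamma)^2\rho(H)$. Since $\rho(H)=o(\lambda_k)$, Lemma 1 gives the same lower bound on $\mathrm{Err}(S)$. As $\gamma$ is arbitrary, the theorem follows. ∎

### 4.1 Removing the adaptivity

The first lemma lets us treat the columns added to an expanded node as fresh Gaussian vectors. Its cost is a union bound over the expanded nodes, and not over all nodes of the graph.

**Lemma 4:** Let $w\ge1$ and $j+w\le k$. Let $\mathcal E$ be a set of pairs $(A,G)$ of sizes $k\times j$ and $k\times w$. Suppose that $\Pr((A,G)\in\mathcal E)\le q$ for Gaussian $G$ and every fixed $A$ of rank $j$. Then, for any local search, the following holds except with probability $kn^wTq+e^{-k}$.

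For every node $S$ of size $j$ among the first $T$ expanded, and every $w$-set $U$ disjoint from $S$, there is a pair $(A,G)\notin\mathcal E$ with

$$A\approx\sqrt n\,V_S,\qquad [A,G]\approx\sqrt n\,V_{S\cup U}.$$

**Proof:** For each $U$, fix $k$ sets $P\supset U$ of size $k^2$ that are pairwise disjoint outside $U$. Since $j<k$, any $j$-set disjoint from $U$ is disjoint from one of them. Fix $U$ and $P$, and condition on the columns of $O$ outside $P$.

Run the search on the subsets disjoint from $P$, with the same keys. By locality, this restricted run is determined by the conditioning. The nodes disjoint from $P$ selected by the full search form an initial segment of the nodes selected by the restricted search.

To see this, note that such nodes are generated only by parents disjoint from $P$. By induction, the part of the full fringe disjoint from $P$ is the fringe of the restricted search. Whenever the full search selects from that part, it selects its minimum. Therefore the relevant nodes $S$ belong to a list of at most $T$ nodes determined by the conditioning.

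The matrix $M=V_PV_P^T$ is also determined by the conditioning, because $VV^T=I$. The conditional law of $M^{-1/2}V_P$ is invariant under right multiplication by orthogonal matrices. It is thus uniform among $k\times k^2$ matrices with orthonormal rows. Its columns in $U$ can be realized as $G(\hat G^T\hat G)^{-1/2}$, where $\hat G$ is a $k^2\times w$ Gaussian matrix independent of the conditioning, and $G$ consists of its first $k$ rows.

For $S$ in the list put $A=kM^{-1/2}V_S$. Then

$$kM^{-1/2}V_{S\cup U}=[A,G]\begin{pmatrix}I&0\\0&k(\hat G^T\hat G)^{-1/2}\end{pmatrix}.$$

The probability that $(A,G)\in\mathcal E$ for some $S$ in the list is at most $Tq$.

By Fact G and the Gaussian realization of $V$, the eigenvalues of $\hat G^T\hat G/k^2$ and of $nM/k^2$ are $1+O(\delta)$, except with probability $6e^{-\delta^2k^2/K}$. This gives both approximations. Finally, sum over the at most $kn^w$ pairs $(U,P)$, using $kL=o(\delta^2k^2)$. ∎

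### 4.2 Growth of the potential

**Lemma 5:** Whp every node $S$ of level $R=r_{i_*}$ has $\Phi(S)\ge(1-O(\delta))k/R$.

**Proof:** By (4) it suffices to bound $\Phi(G_S)$. Let $I\subset S$ have size $p$. The principal minor of $(G_S^TG_S)^{-1}$ on $I$ equals $1/\det(B^TB)$, where $B$ is the component of $G_I$ orthogonal to $G_{S\setminus I}$. This $B$ is Gaussian of size $(R+p)\times p$. By the arithmetic–geometric mean inequality and Fact G,

$$\det(B^TB)\le(\|B\|_F^2/p)^p\le\big((1+\delta)(R+p)\big)^p,$$

except with probability $2e^{-\delta^2pR/K}$. There are at most $(2n)^k$ pairs $(S,I)$, and $kL=o(\delta^2pR)$ by (11). So whp the bound holds for all of them. Summing the minors gives

$$\Phi(G_S)\ge\frac{k-R-p}{(1+\delta)(R+p)},$$

which suffices because $p\le\delta R$ and $R\le\delta k$. ∎

**Lemma 6:** Let $r_0\le r\le\delta k/2$. Let $A$ be a fixed $k\times(k-2r)$ matrix of full rank, and let $G$ be Gaussian of size $k\times r$. Except with probability $\exp(-\delta^3pr/(2K))$,

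$$\Phi([A,G])\ge2(1-O(\delta))\,\Phi(A).$$

**Proof:** Append the columns of $G$ one at a time. Suppose the current matrix has $k-x$ columns, where $r<x\le2r$, and let $D$ be its inverse Gram matrix, with eigenvalues $d_a$.

By (5), the next inverse Gram matrix has the principal submatrix $D+uu^T/\chi$. Here $\chi$ is a $\chi^2_x$ variable, and in an eigenbasis of $D$ we have $u_a=\sqrt{d_a}\,g_a$ with independent standard normal $g_a$. In that basis the minor of $D+uu^T/\chi$ on a set $I$ is $d_I(1+\sum_{a\in I}g_a^2/\chi)$, where $d_I=\prod_{a\in I}d_a$. So $e_p$ is multiplied by at least

$$1+\frac1\chi\sum_a\pi_ag_a^2,\qquad \pi_a=\frac1{e_p(D)}\sum_{|I|=p,\ I\ni a}d_I .$$

The weights satisfy $0\le\pi_a\le1$ and $\sum_a\pi_a=p$.

Call the step *good* if $\sum_a\pi_ag_a^2\ge(1-\delta)p$ and $\chi\le(1+\delta)x$. By Fact G, given the earlier steps, it is bad with probability at most $4e^{-\delta^2p/K}$. The probability of more than $\delta r$ bad steps is at most

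$$2^r\big(4e^{-\delta^2p/K}\big)^{\delta r}\le\exp(-\delta^3pr/(2K)).$$

No step decreases $\Phi$. Since $p/x\le\delta$, a good step increases $\ln\Phi$ by at least $(1-3\delta)/x$. With at most $\delta r$ bad steps, the total increase is at least $(1-3\delta)(\ln2-1/r-\delta)=\ln2-O(\delta)$. ∎

### 4.3 The last columns

**Lemma 7:** Let $r=r_0$. Let $A$ be a fixed $k\times(k-r)$ matrix of full rank with $\Phi(A)\ge\phi:=(1-\gamma)k/r$. For Gaussian $G$ of size $k\times r$,

$$\Pr\big(y([A,G])\le(1-\gamma)^2\rho(H)\big)\le e^{-(1+2\gamma-o(1))H},$$

uniformly in $A$.

**Proof:** Let $D=(A^TA)^{-1}$. Maclaurin's inequalities imply that $(i!\,e_i(D))^{1/i}$ is nonincreasing in $i$. Hence, for $x\ge0$,

$$\det(I+xD)\ge\sum_{i=0}^p\frac{(x\phi)^i}{i!}\ge\Big(1+\frac{x\phi}p\Big)^p .$$

Set $\omega=\sqrt{4H/3}$, so that $\rho(H)=3k/(4\omega)$. Put $\tau=2\omega^3/r$, $t=\tau/\phi$, and $z=2\tau/p$. Integrating out the $g_{ab}$ in (6) gives

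$$\mathbb E\,e^{-ty([A,G])}\le\mathbb E\prod_b\det\Big(I+\frac{2t}{\mu_b}D\Big)^{-1/2}\le\mathbb E\prod_b\Big(1+\frac z{\mu_b}\Big)^{-p/2}\le\mathbb E\exp\Big(-\sum_b\frac{\tau}{\mu_b+z}\Big).$$

The last step uses $\ln(1+x)\ge x/(1+x)$.

The $\mu_b$ come from an $r\times r$ Gaussian matrix. Appending a Gaussian row to it can only increase them, and hence the last expression. Their density then becomes proportional to $\prod_{i<j}(\mu_j-\mu_i)\,e^{-\sum\mu_i/2}$. The substitution $\mu_i'=\mu_i+z$, familiar from the study of the smallest eigenvalue (Edelman 1988), now bounds the expectation by $e^{rz/2}Z_{r,1}(\tau)$.

Both $rz/2=2\omega^3/p$ and $\tau$ are $o(H)$. By Lemma 3 the bound is $e^{-3H+o(H)}$. Finally $t(1-\gamma)^2\rho(H)=2(1-\gamma)H$, and Markov's inequality completes the proof. ∎

## 5 Weighted A\* attains the bound

The search first descends greedily to level $\ell$. It then explores the descendants of a node near that level until it meets a good leaf. Lemma 8 below shows that such a leaf exists wherever the descent ends.

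**Proof of Theorem 2:** Write $\rho=\rho(H)$. Since $H=\Theta(\ell L)$ and $\ell\ge L^{13}$, we have $Lk/\ell=o(\rho)$ and $\epsilon=o(k)$.

Let $S_k$ be the root, and let $S_{r-1}$ be the child of $S_r$ with the smallest key. Comparing it with the child supplied by Lemma 2 gives

$$f(S_{r-1})\le\Big(1+\frac1r\Big)f(S_r)+\frac{\epsilon}{k^2},\qquad f'(S_{r-1})\le f'(S_r)+\frac{f(S_r)}r-\epsilon .$$

The first inequality implies $(r+1)f(S_r)\le k+1+\epsilon=(1+o(1))k$. For $r\ge\ell$ we then have $f(S_r)/r\le2k/\ell^2<\epsilon$, so the keys strictly decrease. A new node with a smaller key than its parent precedes every older node of the fringe. Thus the search begins by expanding $S_k,S_{k-1},\dots,S_\ell$.

Since $k/\ell=o(\lambda_k)$, Lemma 1 gives $1+Y(S_\ell)\le(1+o(1))k/\ell$. Fix a small $\gamma>0$. By Lemmas 8 and 1, whp there are nodes $S_\ell\subset S'\subset S^*$, where $S'$ has level $\lceil\gamma\ell\rceil$ and $S^*$ is a leaf, such that

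$$f(S')=O(Lk/\ell)=o(\rho),\qquad f(S^*)\le(1+O(\gamma))\rho .$$

Take any path from $S_\ell$ through $S'$ to $S^*$. Up to $S'$ we have $f=o(\rho)$ and $\epsilon v\le(1+o(1))\rho$. After $S'$ we have $f\le f(S^*)$ and $\epsilon v=O(\gamma)\rho$. So all keys on the path are at most some $\theta=(1+O(\gamma))\rho$.

Until the search ends, the first unexpanded node of this path is in the fringe. Every node selected after $S_\ell$ therefore has key at most $\theta$. In particular $g_{**}\le\theta$.

Since $v(S)\ge r(S)$, all these nodes have level less than $R=\lfloor\theta/\epsilon\rfloor+1=(1+O(\gamma))\ell$. If $R\le k$, then $S_R$ is the only node of level $R$ ever expanded, so they all contain $S_R$. The number of expansions is at most

$$k+\sum_{i\le R}\binom ni\le e^{(1+O(\gamma))H}.$$

If $R>k$ this bound holds trivially. Letting $\gamma\to0$ proves the upper bounds on both the error and the number of expansions.

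Theorem 1, applied with this number of expansions, gives $g_{**}\ge(1-o(1))\rho$. Applied with $(1-\gamma)H$ in place of $H$, it shows that whp no leaf of error $(1+o(1))\rho$ is generated within $e^{(1-\gamma)H}$ expansions. This proves both lower bounds. ∎

### 5.1 Every node has a good completion

The general bound on the best completion of a node $S$ of level $\ell$ is $(\ell+1)f(S)$, and the heuristic $b$ of Arai et al. (2016) is built on it. Together with Lemma 1, the next lemma replaces $\ell+1$ by about $\frac{3\sqrt3}8\sqrt{\ell/\ln(n/\ell)}$ in our model, at all nodes with $f(S)=o(\lambda_k)$.

**Lemma 8:** Let $\ell$ and $H$ be as in Theorem 2, and fix $\gamma\in(0,1/8)$. Whp every node $S$ of level $\ell$ has descendants $S'\subset S^*$, of levels $\lceil\gamma\ell\rceil$ and $0$, with

$$Y(S')\le2L\,(1+Y(S)),\qquad Y(S^*)\le(1+O(\gamma))\,\frac\ell k\,\rho(H)\,(1+Y(S)).$$

**Proof:** By (4) we may work with independent Gaussian columns. Fix $S$ and condition on its columns, which form a matrix $A$. It suffices to show that the failure probability is $o(n^{-k})$.

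*A reweighted law.* Define $\omega$ by $\frac34\omega^2=(1-4\gamma)H$, and put $t=2\omega^3/\ell$. Then $t=O(\omega L)=o(H)$. For a $k\times\ell$ matrix $G$, let $B$ be its $\ell\times\ell$ component orthogonal to the range of $A$, and set

$$Q(B)=e^{-t\,y(B)}/Z_{\ell,0}(t).$$

The *tilted law* is the Gaussian law of $G$ reweighted by $Q(B)$. Call $G$ *good* if:

(a) $|t\,y(B)-\frac32\omega^2|\le\gamma\omega^2$;

(b) $1+y([A,G])\le(1+\gamma)(1+y(A))(1+y(B))$;

(c) some $\ell-\lceil\gamma\ell\rceil$ columns of $G$ form a matrix $G'$ with $y([A,G'])\le L(1+y(A))$.

Condition (a) gives $y(B)\le(1+\gamma)\frac{3\ell}{4\omega}=(1+O(\gamma))\frac\ell k\rho(H)$, and this bound tends to infinity. So any good $\ell$-set among the remaining columns supplies $S'$ and $S^*$.

We claim that $G$ is good with tilted probability at least $\gamma/2$. For fixed small $x$ of either sign, Lemma 3 shows that the tilted mean of $e^{xty(B)}$ is

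$$\frac{Z_{\ell,0}((1-x)t)}{Z_{\ell,0}(t)}=\exp\Big(\big(\tfrac32x+O(x^2)+o(1)\big)\omega^2\Big).$$

By Chernoff's bound, (a) has tilted probability $1-o(1)$.

The tilt does not change the law of $G$ given $B$. By (7) and Markov's inequality, (b) has tilted probability at least $\gamma/(1+\gamma)$.

By Lemma 9 below, the first $\ell-\lceil\gamma\ell\rceil$ columns of $B$ have $y\le16/\gamma^2$ with tilted probability $1-o(1)$. So (7) and Markov's inequality give (c) with tilted probability $1-o(1)$. This proves the claim.

Let $\psi(G)=Q(B)$ if $G$ is good, and $\psi(G)=0$ otherwise. This function is symmetric in the columns. The claim, condition (a), and Lemma 3 give

$$\gamma/2\le\mathbb E\psi\le1,\qquad \psi\le e^{(3/4+\gamma+o(1))\omega^2}\le e^{(1-2\gamma)H}. \tag{12}$$

*Counting good sets.* Replace the remaining columns by a Poisson process $\Pi$ of Gaussian vectors with $s=n/2$ points on average. It can be coupled to be a subset of the remaining columns, except with probability $e^{-\Omega(n)}$. Summing over $\ell$-subsets of $\Pi$, define

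$$\Xi=\sum_U\psi(U),\qquad \Delta=\mathbb E\sum_{U\cap U'\ne\emptyset}\psi(U)\psi(U').$$

We use Janson's inequality in the form

$$\Pr(\Xi=0)\le\exp\big(-(\mathbb E\Xi)^2/\Delta\big). \tag{13}$$

The argument of Janson (1990) applies as follows. Let $G$ be an independent Gaussian $\ell$-set. Let $\Xi_G$ be the sum of $\psi$ over the $\ell$-subsets of $\Pi\cup G$ that meet $G$. Both $\Xi$ and $\Xi_G$ increase with $\Pi$. The Mecke formula and the Harris inequality for Poisson processes (Last and Penrose 2017), followed by Jensen's inequality, give

$$-\frac{d}{dx}\mathbb Ee^{-x\Xi}=\frac{s^\ell}{\ell!}\,\mathbb E\big[\psi(G)\,e^{-x\Xi_G}e^{-x\Xi}\big]\ \ge\ \mathbb Ee^{-x\Xi}\cdot\mathbb E\Xi\cdot e^{-x\Delta/\mathbb E\Xi}.$$

Dividing by $\mathbb Ee^{-x\Xi}$ and integrating over $x\ge0$ gives (13).

Let $c_j$ be the mean of $\psi(U)\psi(U')$ for two Gaussian $\ell$-sets that share exactly $j$ columns. The Mecke formula gives

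$$\mathbb E\Xi=\frac{s^\ell}{\ell!}\,\mathbb E\psi,\qquad \Delta=\sum_{j=1}^\ell \frac{s^{2\ell-j}\,c_j}{j!\,((\ell-j)!)^2}.$$

Therefore

$$\frac{\Delta}{(\mathbb E\Xi)^2}\le\frac4{\gamma^2}\sum_{j=1}^\ell\binom\ell j\Big(\frac\ell s\Big)^jc_j .$$

For $j\le(1-\gamma)\ell$, Lemma 9 gives $c_j\le\mathbb EQ_j^2\le3^j$. These terms contribute $O(\ell^2/n)$ to the sum. For larger $j$, (12) gives $c_j\le e^{(1-2\gamma)H}$. These terms contribute at most

$$2^\ell(2\ell/n)^{(1-\gamma)\ell}e^{(1-2\gamma)H}=e^{-(\gamma-o(1))H}\le1/n .$$

So $\Pr(\Xi=0)\le\exp(-\Omega(\gamma^2n/\ell^2))$. This is $o(n^{-k})$, because $\ell\le k$ and $n\ge k^{3.1}$. ∎

### 5.2 Overlapping selections

**Lemma 9:** Keep the notation of Lemma 8, and let $1\le j\le(1-\gamma)\ell$. Let $Q_j$ be the Gaussian conditional mean of $Q(B)$ given the first $j$ columns of $B$. Then, for a constant $K_\gamma$ and large $k$,

$$\mathbb EQ_j^2\le2\exp(K_\gamma L^2j/\ell).$$

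Moreover, with tilted probability $1-o(1)$, all singular values of these $j$ columns are at least $\sigma_0=\gamma\sqrt\ell/4$.

**Proof:** Implied constants in this proof may depend on $\gamma$. Let $\sigma_a$ be the singular values of the first $j$ columns. Put $d_a=\sigma_a^{-2}$ and $r=\ell-j$. By (6), applied in dimension $\ell$,

$$Q_j=\frac{e^{-t\sum_ad_a}\ \mathbb E_\mu e^{-\Psi}}{Z_{\ell,0}(t)},\qquad \Psi=\sum_b\frac t{\mu_b}+\frac12\sum_{a,b}\ln\Big(1+\frac{2td_a}{\mu_b}\Big),$$

where the $\mu_b$ come from an $r\times r$ Gaussian matrix.

Let $\mathbb E^*$ denote $\mathbb E_\mu$ reweighted in proportion to $e^{-\Psi}$. We have $0\le\partial\Psi/\partial d_a\le\Psi$, and Jensen's inequality gives $\mathbb E^*\Psi\le-\ln\mathbb E_\mu e^{-\Psi}$. Also $\Psi\le t(1+\sum_ad_a)\sum_b\mu_b^{-1}$. Hence

$$0\le-\frac{\partial\ln Q_j}{\partial d_a}\le t+\mathbb E^*\Psi\le t-\ln Z_{r,0}\Big(t\big(1+\textstyle\sum_ad_a\big)\Big).$$

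If all $\sigma_a\ge\sigma_0$, then $\sum_ad_a\le16/\gamma^2$, and the right side is $O(H)=O(\ell L)$ by Lemma 3. In that region $|\partial\ln Q_j/\partial\sigma_a|=O(L/\sqrt\ell)$.

Let $\hat Q$ be $Q_j$ evaluated at the values $\max(\sigma_a,\sigma_0)$. It is bounded, and $\hat Q\ge Q_j$. The vector of singular values is 1-Lipschitz in the Frobenius norm. So $\ln\hat Q$ is a $\Lambda$-Lipschitz function of the $j$ columns, with $\Lambda^2=O(L^2j/\ell)$. Gaussian concentration (Boucheron, Lugosi, and Massart 2013, Theorem 5.5) and Jensen's inequality give

$$\mathbb E\hat Q^2\le\exp\big(2\,\mathbb E\ln\hat Q+2\Lambda^2\big)\le e^{2\Lambda^2}(\mathbb E\hat Q)^2 .$$

The smallest $\sigma_a$ is below $\sqrt\ell-\sqrt j-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001). It is thus below $\sigma_0$ with probability at most $q=e^{-\gamma^2\ell/32}$. Outside that event $\hat Q=Q_j$, and $\mathbb EQ_j=1$. By the Cauchy–Schwarz inequality,

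$$\mathbb E\hat Q\le1+(q\,\mathbb E\hat Q^2)^{1/2}\le1+\sqrt q\,e^{\Lambda^2}\,\mathbb E\hat Q .$$

Since $\Lambda^2=O(L^2)=o(\ell)$, we get $\mathbb E\hat Q\le1+o(1)$, which proves the first claim. The tilted probability of a singular value below $\sigma_0$ is at most $(q\,\mathbb EQ_j^2)^{1/2}=o(1)$. ∎

## 6 Consequences for the algorithms

### 6.1 Accuracy and running time

In Corollaries 1 and 2 we assume the first two conditions in (3), together with $\lambda_k\ge\sqrt k\,\mathrm{Err}_k^*$. The third condition then holds whenever $H$ is of order $H_k$.

**Corollary 1:** Whp

$$g_*=\Big(\frac{3\sqrt3}8+o(1)\Big)\sqrt{\frac k{\ln(n/k)}}\ \mathrm{Err}_k^* .$$

For fixed $\alpha\ge1$, every local search whp needs at least $\binom nk^{1/\alpha^2-o(1)}$ expansions to generate a leaf of error at most $\alpha g_*$. The search of Theorem 2 with $\ell=\lceil k/\alpha^2\rceil$ whp returns error $(\alpha+o(1))g_*$ after $\binom nk^{1/\alpha^2+o(1)}$ expansions.

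**Proof:** Theorem 2 with $\ell=k$ bounds $g_*$ from above. CSSP-A\* is local and returns $g_*$ after at most $\sum_{j<k}\binom nj\le\binom nk$ expansions, so Theorem 1 with $H=H_k$ bounds $g_*$ from below. The other claims follow from the two theorems, since $\rho(H_k/\alpha^2)=\alpha\rho(H_k)$ and $H_\ell=(1+o(1))H_k/\alpha^2$. ∎

In particular, CSSP-A\* has the same exponent as exhaustive search on these data.

At the other end, suppose that $\lambda_k\ge k\,\mathrm{Err}_k^*$ and take $H=L^{13}$ in Theorem 1. Every local search with polynomially many expansions then whp has error $\Omega(\sqrt k/L^6)\,g_*$. This includes QRP, GKS, greedy selection, and volume sampling.

### 6.2 Dependency on $\epsilon$

Let $h_0=\lambda_1+\dots+\lambda_k$. The guarantee of Arai et al. (2016) for CSSP-WA\*-h is $g_{**}\le g_*+\epsilon h_0$. It promises the factor $1+\beta$ when $\epsilon h_0=\beta g_*$.

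**Corollary 2:** Suppose also that $\lambda_1\le(1+k^{-2})\lambda_k$. Fix $\beta\ge1$ and put $\epsilon=\beta\rho(H_k)\mathrm{Err}_k^*/h_0$, so that whp $\epsilon h_0=(\beta+o(1))g_*$. Then whp each of CSSP-WA\*-h and CSSP-WA\*-g satisfies

$$g_{**}=(\beta^{1/3}+o(1))\,g_*,\qquad \text{number of expansions}=\binom nk^{\beta^{-2/3}+o(1)} .$$

No local search reaches this error with a smaller exponent.

**Proof:** Let $\mu_1\ge\mu_2\ge\dots$ be the squared singular values of the residual at a node of level $r\ge1$. By interlacing, $\lambda_k\le\mu_r\le\mu_1\le\lambda_1$, and passing to a child lowers $h$ by an amount in $[\mu_r,\mu_1]$. So $v=h/\lambda_k$ satisfies the hypothesis of Theorem 2.

The weight of $v$ in the key is $\epsilon\lambda_k$. For $\ell=\lceil\beta^{-2/3}k\rceil$ this equals $(1+o(1))\rho(H_\ell)\mathrm{Err}_k^*/\ell$. Theorem 2 and Corollary 1 give the claims for CSSP-WA\*-h.

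As observed by Arai et al. (2016), CSSP-WA\*-g is the same search with weight $\epsilon/(1+\epsilon)$. Here $\epsilon\to0$, so the same conclusion holds. ∎

The table summarizes the two corollaries under their assumptions, with $o(1)$ terms omitted.

| Search | Error divided by $g_*$ | Expansions |
|---|---|---|
| CSSP-A\* | $1$ | $\binom nk$ |
| Best local search | $\alpha$ | $\binom nk^{1/\alpha^2}$ |
| CSSP-WA\*-h or -g, with $\epsilon h_0=\beta g_*$ | $\beta^{1/3}$ | $\binom nk^{\beta^{-2/3}}$ |

### 6.3 Other spectra

The upper bound extends, in conditional expectation, to matrices without a strong signal or diffuse noise. As in GKS, the columns are selected from the leading right singular vectors alone.

**Corollary 3:** Let $X=X_0O$ have any spectrum with $\lambda_k>\lambda_{k+1}$. Assume the first condition in (3) and $L^{13}\le\ell\le k$. Run the search of Theorem 2, with $v(S)=k-|S|$, on the matrix

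$$\tilde X=V^TV+(kn)^{-1/2}(I-V^TV).$$

Whp over $V$, it makes $e^{(1+o(1))H_\ell}$ expansions and returns a set $S$ whose error on $X$ satisfies

$$\mathbb E[\mathrm{Err}(S)\mid V]\le(1+o(1))\,\rho(H_\ell)\,\mathrm{Err}_k^* .$$

**Proof:** The search behaves identically on $\tilde X$ and on $O\tilde X$. The latter is a fixed diagonal matrix times $O$, and it satisfies (3). Theorem 2 gives the number of expansions, and with Lemma 1 it gives $Y(S)\le(1+o(1))\rho(H_\ell)$.

The set $S$ depends only on $V$. Given $V$, each remaining row of $O$ is a uniform unit vector in a subspace of dimension $n-k$. So (8) gives $\mathbb E[\mathrm{Err}(S)\mid V]\le\big(1+\frac{n}{n-k}Y(S)\big)\mathrm{Err}_k^*$. ∎

## 7 Concluding remarks

On random data with a strong signal and diffuse noise, and in the range of budgets treated here, halving the error of a local search requires raising its number of expansions to the fourth power. A better local heuristic cannot change this exponent, and a simple Weighted A\* rule already achieves it.

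The results are asymptotic. We have not optimized the powers of $L$, and we make no numerical prediction for the datasets used in earlier experiments. For CSSP-WA\*-b we prove only the lower bound. The same is true of CSSP-WA\*-h and CSSP-WA\*-g when the signal eigenvalues differ by more than Corollary 2 allows.

The lower bound does not cover column exchanges, beam search, or keys that inspect the unselected columns individually. Whether any such method can beat the inverse-square law remains open.
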